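# A Chernoff Bound for Products of Random Consensus Matrices and the Design of Random Communication Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**—The error bounds of Matei and Baras for the distributed subgradient method depend on the topology through the expected spectral norm of a product of $m$ random consensus matrices. We determine this norm for i.i.d. symmetric stochastic $N\times N$ matrices whose eigenvalues stay away from $-1$. Let $\lambda$ be the spectral gap of the mean matrix, and let $R$ be the smallest number such that every realized Laplacian is dominated by $R$ times the mean Laplacian. For $m\le1/\lambda$, order $\epsilon^{-2}R\log N$ factors suffice for the gap of the product to equal the gap of its mean up to relative error $\epsilon$. This is the sample size of the matrix Chernoff bound for sums, and its order cannot be improved. With order $\epsilon^{-4}R\log N$ factors or more, the whole product approximates its mean in the relative sense of spectral sparsification. As an application, we solve up to a universal constant, for pairwise gossip on every connected graph, the problem of choosing the link probabilities that minimize the network constant in the Matei–Baras bound.

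**Index Terms**—Consensus, gossip, matrix concentration, random matrix products, subgradient methods.

## I. INTRODUCTION

Distributed optimization algorithms alternate local computations with averaging steps, and in wireless networks the links available for averaging are random. The consensus-based subgradient method of [15] was analyzed for i.i.d. topologies by Matei and Baras [13]. Their bounds are governed by $m/(1-\eta_m)$, where $\eta_m$ is the expected norm of the transition matrix over a window of length $m$. They proposed to design the distribution of the topology by minimizing this quantity. They evaluated $\eta_m$ only in special cases, by enumeration or by simulation.

The difficulty is that the norm of a product depends on the order of its factors, and the worst initial condition is chosen after the order is known. Second-moment arguments [6], [8], [12] treat a fixed initial condition. Applied to the norm, they give $\eta_m^2\le Ne^{-c\lambda m}$, where $\lambda$ is the gap of the mean matrix. This says nothing until $m$ is of order $\lambda^{-1}\log N$. The concentration inequalities for products in [9], [10] measure the fluctuations of the factors in absolute terms, and for gossip these are of order one. Deterministic estimates lose factors that depend on the size of the network or on the norm of the sum of the updates [14], [16], and the loss caused by a bad order can be polynomial [19]. Large deviations as $m\to\infty$ are computed in [4]. Concentration around the mean, for a fixed initial condition on the torus, is proved in [17].

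For *sums* the answer is known. If each random Laplacian is dominated by $R$ times its mean, then $\epsilon^{-2}R\log N$ samples approximate the mean to relative accuracy $\epsilon$, whatever the gap [18], [22]. *Our main goal is to prove the corresponding law for the ordered product.* For symmetric matrices with eigenvalues bounded away from $-1$, we show that with high probability

$$1-\|\text{product of } m \text{ factors}\|=(1\pm\epsilon)\big(1-(1-\lambda)^m\big)$$

whenever $C\epsilon^{-2}R\log N\le m\le1/\lambda$. For all $m\ge C\epsilon^{-4}R\log N$, the product is also a singular value approximation, in the sense of [1], of its mean. The factors may have any rank. One always has $R\le2/\lambda$, and $R$ can be far smaller: for gossip on a circle, $R\le N$ while $1/\lambda$ is of order $N^3$.

For pairwise gossip on any connected graph, it follows that the optimal value of $m/(1-\eta_m)$ is of order $1/\lambda^*+N\log N$, where $\lambda^*$ is the largest achievable gap. This order is attained by averaging the solutions of two convex programs. The first is the program of [6] and the second is the D-optimal design of [11]. A related use of effective resistances in gossip appears in [7].

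The proof rests on an auxiliary feedback system that absorbs the fluctuations of the topology while its matrix-valued state remains a contraction. It borrows the defect operator from dilation theory [20] and an inverse-Laplacian Lyapunov function as in [2], [5]. The use of correctors follows stochastic homogenization [3].

*Notations:* A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. For $S\succeq0$ we put $\|x\|_S^2=x'Sx$. The constants $C,c>0$, and those implied by $\lesssim$, depend only on the number $\kappa$ of Assumption 2.1.

*Paper Structure:* Section II describes the model, and Section III contains the estimates on which the proof is built. Section IV proves the main theorem. Section V applies it to the design problem and to the subgradient method.

## II. PROBLEM FORMULATION

### A. Communication Model

There are $N\ge2$ agents, who at time $k$ average their values using a random matrix $A(k)$.

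*Assumption 2.1:*

- a) The $A(k)$ are i.i.d. and take the symmetric stochastic values $A_1,\dots,A_M$ with probabilities $p_1,\dots,p_M$. The union of the graphs that have positive probability is connected.
- b) All eigenvalues of the $A_i$ are at least $\kappa-1$, where $\kappa\in(0,1]$.

Some such $\kappa$ exists whenever the diagonals are positive, as in [13]. Both gossip protocols studied there have $\kappa=1$. In *pairwise gossip*, the values are $I-\frac12(e_i-e_j)(e_i-e_j)'$, where $\{i,j\}$ is an edge of a given graph.

We restrict all matrices to the orthogonal complement of the all-ones vector, and put

$$\bar A=E[A(k)],\qquad L_k=I-A(k),\qquad H=I-\bar A,\qquad\lambda=1-\|\bar A\|.$$

Then $0\preceq L_k\preceq(2-\kappa)I$ and $H\succ0$. Let $R\ge1$ be the smallest number such that

$$L_k\preceq RH\quad\text{with probability one}.\tag{1}$$

It is at most the reciprocal of the smallest positive $p_i$. For pairwise gossip, it is the largest effective resistance across a link in use, when the probabilities are read as conductances.

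The transition matrix is $\Phi(k,j)=A(k-1)\cdots A(j)$, with $\Phi(j,j)=I$. We define

$$\eta_m=E\|\Phi(m,0)\|,\qquad\gamma_m=1-(1-\lambda)^m,\qquad\mathcal T=\inf_{m\ge1}\frac m{1-\eta_m}.$$

### B. Optimization Model

Agent $i$ holds a convex function $f_i$ with subgradients of norm at most $\varphi$. The sum $f=\sum_if_i$ has a minimizer $x^*$, with value $f^*$. The agents run

$$x_i(k+1)=\sum_ja_{ij}(k)x_j(k)-\alpha d_i(k),\qquad d_i(k)\in\partial f_i(x_i(k)).\tag{2}$$

By [13, Corollary 4.1], the best expected cost of each agent is in the limit at most

$$f^*+N\alpha\varphi^2/2+3\alpha\varphi^2N^{3/2}\,\mathcal T.$$

The design problem of [13, Section IV-A], in the scalar form recommended there, is to minimize $\mathcal T$ over $p$.

## III. PRELIMINARY RESULTS

Throughout this section $s\ge1$ and $m\ge Rs$. The abbreviation *w.h.p.* means with probability at least $1-CNe^{-s}$. We write $E_k$ for expectation given $A(0),\dots,A(k-1)$, and call a matrix with index $k$ *predictable* if it is a function of these matrices. Sums over $k$ run from $0$ to $m-1$ unless indicated otherwise.

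For $t>0$ let $P_t=tH(I+tH)^{-1}$ and

$$|x|_t^2=x'P_tx=\min_z\{\|x-z\|^2+t\|z\|_H^2\}.\tag{3}$$

The minimizer is $z=(I+tH)^{-1}x$, and $P_t^{-1}=I+(tH)^{-1}$. We have $|x|_t\le|x|_{at}\le\sqrt a\,|x|_t$ for $a\ge1$. Every eigenvalue $h$ of $H$ satisfies $1-|1-h|\ge\kappa h/2$. With $|\bar A|=(\bar A^2)^{1/2}$, this gives

$$\tfrac\kappa2P_m\preceq I-|\bar A|^m\preceq I-\bar A^{2m}\preceq5P_m.\tag{4}$$

The first lemma is a standard form of matrix concentration.

*Lemma 3.1:* Let $X_k\preceq bI$ be a finite adapted sequence of bounded symmetric $d\times d$ random matrices, and let $0<\theta\le1/b$. Then

$$E\operatorname{tr}\exp\Big(\theta\sum\big(X_k-E_kX_k-\theta E_kX_k^2\big)\Big)\le d.\tag{5}$$

Consequently, with probability at least $1-de^{-s}$,

$$\sum X_k\preceq\sum\big(E_kX_k+\theta E_kX_k^2\big)+(s/\theta)I.\tag{6}$$

If also $X_k\succeq0$, then for $\theta=1/b$ the right side is at most $2\sum E_kX_k+bsI$.

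*Proof:* Tropp's supermartingale inequality [21] states that $E\operatorname{tr}\exp\sum(\theta X_k-\log E_ke^{\theta X_k})\le d$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\log E_ke^{\theta X_k}\preceq\theta E_kX_k+\theta^2E_kX_k^2$. This gives (5), and Markov's inequality gives (6). ■

Applied to $H^{-1/2}L_kH^{-1/2}$, the lemma shows that w.h.p.

$$\sum L_k\preceq3mH.\tag{7}$$

The next lemma is deterministic. It holds for any sequence of matrices with $0\preceq L_k\preceq(2-\kappa)I$, including the reversed sequence and the constant sequence $H$.

*Lemma 3.2:* Let $x_{k+1}=A(k)x_k+L_ke_k+g_k$ on a subinterval of $[0,m]$ that starts at $j$. Sums and maxima below are over this subinterval.

- a) We have
$$\max_k\|x_k\|^2+\sum\|x_k\|_{L_k}^2\lesssim\|x_j\|^2+\sum\|e_k\|_{L_k}^2+\Big(\sum\|g_k\|\Big)^2.$$
- b) If all $e_k$ and $g_k$ vanish, then for every $z$,
$$\max_k\|x_k-z\|^2+\sum\|x_k\|_{L_k}^2\lesssim\|x_j-z\|^2+\sum\|z\|_{L_k}^2.$$
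- c) If in addition (7) holds, then $|x_k|_m$, $\|x_k-x_j\|$ and $(\sum\|x_k\|_{L_k}^2)^{1/2}$ are all $\lesssim|x_j|_m$.

*Proof:* When $g_k=0$, expanding $x_{k+1}=x_k-L_k(x_k-e_k)$ gives

$$\|x_{k+1}\|^2\le\|x_k\|^2-\tfrac\kappa2\|x_k-e_k\|_{L_k}^2+\tfrac2\kappa\|e_k\|_{L_k}^2.$$

Summing proves a) in this case. Each $g_k$ acts as a new initial condition, so the general case follows by linearity and the triangle inequality. For b), apply a) to $x_k-z$, for which $e_k=-z$. For c), take $z$ to be the minimizer in (3) for $x=x_j$ and $t=m$. ■

Thus inputs of the form $L_ke_k$ are harmless in any order. The fluctuation $A(k)-\bar A=H-L_k$ does not have this form. The following construction absorbs it into a bounded state $W_k$. The matrix $\Omega_k$ throttles the input in the directions where that state is nearly saturated.

*Lemma 3.3:* Let $0<\nu\le c$, and put $\tau=R/\nu$, $B=(\tau H)^{-1}$ and $Q=I+B$. Let $Z_k$ be predictable square matrices with $\|H^{1/2}Z_k\|\le1$. Starting from $W_0=0$, define

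$$\Omega_k=(I-W_k'QW_k/\tau)^{1/2}-Z_k'HQW_k/\tau,$$

$$W_{k+1}=W_k-L_kQW_k+(H-L_k)Z_k\Omega_k.\tag{8}$$

Then $W_k'QW_k\preceq\tau I$ for all $k$, so the recursion is well defined. With $D_k=\Omega_k-I$ and $U_k=BW_k+Z_kD_k$,

$$(H-L_k)Z_k=W_{k+1}-A(k)W_k+L_kU_k-HZ_kD_k.\tag{9}$$

Moreover, w.h.p., for all $u$,

$$\sum\Big[\tfrac1\tau\|W_ku\|_Q^2+\|D_ku\|^2+\|U_ku\|_{L_k}^2+\nu\|W_ku\|_{L_k}^2+\nu\|Z_ku\|_{L_k}^2\Big]\lesssim\nu\sum\|Z_ku\|_H^2+\tau s\|u\|^2.\tag{10}$$

*Proof:* Identity (9) is a rearrangement of (8). We drop the index $k$ where possible. By (1) and the smallness of $\nu$,

$$\|L^{1/2}BL^{1/2}\|\le\nu,\qquad\|L^{1/2}QL^{1/2}\|\le2-\kappa/2,\qquad\|HQ\|\le3.\tag{11}$$

*Step 1: the state stays bounded.* Put

$$\Xi=\tau^{-1/2}Q^{1/2}W,\quad\hat L=Q^{1/2}LQ^{1/2},\quad K=\tau^{-1/2}Q^{1/2}HZ,\quad Y=\tau^{-1/2}Q^{1/2}(H-L)Z.$$

Then $\|K\|^2\le3\nu$. Assume inductively that $\|\Xi\|\le1$. We have $\Omega=(I-\Xi'\Xi)^{1/2}-K'\Xi$ and

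$$\Xi_{k+1}=\begin{pmatrix}I-\hat L-YK'&Y\end{pmatrix}\begin{pmatrix}\Xi\\(I-\Xi'\Xi)^{1/2}\end{pmatrix}.$$

The column is an isometry, so it suffices to show that the row is a contraction.

Given $y$, let $\beta=\|y\|_{\hat L}$ and $q=Y'y$. Then

$$\|K'y-q\|=\tau^{-1/2}\|Z'LQ^{1/2}y\|\le\sqrt\nu\,\beta,\qquad\|K'\hat Ly\|\le\sqrt{6\nu}\,\beta.$$

Hence $\|K'(I-\hat L)y-q\|\le4\sqrt\nu\,\beta$. Using (11),

$$\|(I-\hat L)y-Kq\|^2+\|q\|^2\le\|y\|^2-\tfrac\kappa2\beta^2-(1-3\nu)\|q\|^2+8\sqrt\nu\,\beta\|q\|.$$

This is at most $\|y\|^2$ when $\nu\le\kappa/64$, so $\|\Xi_{k+1}\|\le1$. The formula for $\Omega$ also gives $\|\Omega\|\le2$ and $\|Du\|\le2\|\Xi u\|$.

*Step 2: drift.* Fix $u$ and put

$$w=Wu,\quad z=Z\Omega u,\quad\xi=\|\Xi u\|,\quad a=\|Qw\|_H,\quad b=\|z\|_H.$$

The increment $\zeta=(W_{k+1}-W_k)u=Hz-L(Qw+z)$ has conditional mean $-HQw$. By (11),

$$E_k\|\zeta\|_B^2\lesssim\nu(a^2+b^2),\qquad E_k\|\zeta\|_Q^2\lesssim a^2+b^2.\tag{12}$$

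Since $BH=I/\tau$,

$$E_k\|w+\zeta\|_B^2-\|w\|_B^2\le-2\xi^2+C\nu(a^2+b^2).$$

Next write $w+\zeta=(w-LQw)+(H-L)z$, where the last term is centered. By (11),

$$E_k\|w+\zeta\|_Q^2-\|w\|_Q^2\le-\tfrac\kappa2a^2+4ab+2b^2\le-\tfrac\kappa4a^2+Cb^2.$$

Let $S=B+C_1\nu Q$ and $X_k=W_{k+1}'SW_{k+1}-W_k'SW_k$. For a large enough constant $C_1$,

$$u'E_k[X_k]u\le-2\xi^2-\nu a^2+C\nu b^2.\tag{13}$$

We take $\nu\le1/C_1$, so that $S\preceq2Q$ and $\|X_k\|\le2\tau$.

*Step 3: variance.* We have $X_ku=W_{k+1}'S\zeta+(W_{k+1}-W_k)'Sw$. The first term has squared norm at most $2\tau\|\zeta\|_S^2$. By (12), its conditional mean square is $\lesssim\tau\nu(a^2+b^2)$.

For the second term, use $W_{k+1}-W_k=HZ\Omega-L(QW+Z\Omega)$ together with

$$\|H^{1/2}Z\Omega\|\le2,\qquad\|L^{1/2}(QW+Z\Omega)\|\lesssim\sqrt\tau.$$

Its conditional mean square is therefore $\lesssim\tau\|Sw\|_H^2\lesssim\tau(\xi^2+\nu^2a^2)$, because $\|Bw\|_H\le\xi$. Altogether,

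$$u'E_k[X_k^2]u\lesssim\tau(\xi^2+\nu a^2+\nu b^2).\tag{14}$$

*Step 4: summation.* Note that $b^2\le2\|Zu\|_H^2+8\xi^2$. For $\theta=c/\tau$ and small $\nu$, (13) and (14) yield

$$u'\big(E_kX_k+\theta E_kX_k^2\big)u\le-\xi^2-\tfrac\nu2a^2+C\nu\|Zu\|_H^2.$$

Since $\sum X_k=W_m'SW_m\succeq0$, inequality (6) shows that w.h.p., for all $u$, the sum $\sum(\xi_k^2+\nu a_k^2)$ is bounded by a constant times the right side of (10). This covers the first two terms of (10).

For the other three terms, apply the last assertion of Lemma 3.1 to $U'LU$, $W'LW$ and $Z'LZ$. Since $\|Uu\|_H\le3\xi$, their norms are at most $9R$, $2\tau$ and $R$. Their conditional means, evaluated at $u$, are at most $9\xi^2$, $a^2$ and $\|Zu\|_H^2$. ■

We use this construction three times. The first use shows that every trajectory is smooth at most times.

*Lemma 3.4:* Let $Rs\le t\le m$. Then w.h.p., for all $x$,

$$\sum|\Phi(k,0)x|_t^2\lesssim t\,|x|_m^2.$$

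*Proof:* Let $T_k=c_1P_t^{1/2}\Phi(k,0)P_m^{-1/2}$. By Lemma 3.2-c), we can choose $c_1$ so that all $\|T_k\|\le1$ under (7). Put $Z_k=t^{-1/2}H^{-1}P_t^{1/2}T_k$ if $\|T_k\|\le1$, and $Z_k=0$ otherwise. These matrices are predictable, and $\|Z_ku\|_H\le\min\{\|T_ku\|,\|u\|\}$.

Apply Lemma 3.3 with a small constant $\nu$, and work on the event where (7) and (10) hold. For a unit vector $u$, put

$$x_k=c_1\Phi(k,0)P_m^{-1/2}u,\qquad w_k=W_ku,\qquad\sigma=\sum\|T_ku\|^2.$$

We must show that $\sigma\lesssim t$. By (8), $w_{k+1}-w_k=HZ_k\Omega_ku-L_kv_k$, where $v_k=w_k+Z_ku+U_ku$. Telescoping $w_k'x_k$ gives

$$t^{-1/2}\sum(T_k\Omega_ku)'T_ku=w_m'x_m+\sum(v_k+w_{k+1})'L_kx_k.\tag{15}$$

By (10), $\sum\|D_ku\|^2\le C(\nu\sigma+t/\nu)$. Fix $\nu$ so that $C\nu\le1/2$. The sum on the left of (15) is then at least

$$\sigma/2-\tfrac12\sum\|D_ku\|^2\ge\sigma/4-Ct.$$

On the right, $|w_m'x_m|\le\sqrt\tau\,|x_m|_\tau\lesssim\sqrt t$. Also

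$$\|w_{k+1}\|_{L_k}\le\|w_k\|_{L_k}+2\|v_k\|_{L_k}+2\|Z_k\Omega_ku\|_H,$$

so (10) gives $\sum\|v_k+w_{k+1}\|_{L_k}^2\lesssim\sigma+t$. Lemma 3.2-c) gives $\sum\|x_k\|_{L_k}^2\lesssim1$. Hence $\sigma\lesssim t+\sqrt{t(\sigma+t)}$, and the claim follows. ■

The second use compares the random dynamics with the mean dynamics under smooth forcing.

*Lemma 3.5:* Let $\epsilon=(Rs/m)^{1/4}\le c$. Let $F_0,\dots,F_{m-1}$ be predictable, with $\sum_jF_j'HF_j\preceq I$. Then w.h.p., for all $y$ and $u$,

$$\Big|\frac1m\sum_{j<m}y'\big(\Phi(m,j)-\bar A^{m-j}\big)F_ju\Big|\lesssim\epsilon\,|y|_m\|u\|.\tag{16}$$

*Proof:* Put $Z_k=m^{-1/2}\sum_{j\le k}\bar A^{k-j}F_j$. The Cauchy–Schwarz inequality gives $\|H^{1/2}Z_k\|\le1$. Since $\sum_{i\ge0}H\bar A^{2i}\preceq\kappa^{-1}I$, it also gives $\|HZ_k\|^2\le1/(\kappa m)$. Therefore

$$\|P_m^{-1/2}HZ_k\|\lesssim m^{-1/2}.\tag{17}$$

Let $y_k=\Phi(m,k)'y$. We use the identity

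$$\Phi(m,j)-\bar A^{m-j}=\sum_{k=j}^{m-1}\Phi(m,k+1)(H-L_k)\bar A^{k-j}.\tag{18}$$

It shows that the expression inside the absolute value in (16) equals $m^{-1/2}\sum y_{k+1}'(H-L_k)Z_ku$. By (9), this is

$$m^{-1/2}\Big[y'W_mu+\sum y_{k+1}'L_kU_ku-\sum y_{k+1}'HZ_kD_ku\Big].$$

Take $\nu=\epsilon^2$. Then $\tau s=\epsilon^2m$, and the right side of (10) is $\lesssim\epsilon^2m\|u\|^2$. Lemma 3.2-c), in reversed time, gives $|y_k|_m\lesssim|y|_m$ and $\sum\|y_{k+1}\|_{L_k}^2\lesssim|y|_m^2$.

Each of the three terms in brackets is now $\lesssim\epsilon\sqrt m\,|y|_m\|u\|$. The first uses $\|W_mu\|_Q\le\sqrt\tau\|u\|$, the second uses (10), and the third uses (10) and (17). ■

The third use runs the construction in both directions of time. For the slow modes the two errors multiply, which doubles the exponent.

*Lemma 3.6:* Let $\epsilon=(Rs/m)^{1/2}\le c$, and let $\Pi$ be the spectral projection of $H$ onto the eigenvalues in $(0,2/m]$. Then w.h.p., for all $x,y$ in the range of $\Pi$,

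$$|y'(\Phi(m,0)-\bar A^m)x|\lesssim\epsilon\,|x|_m|y|_m.$$

*Proof:* On this range, $|x|_m^2\ge m\|x\|_H^2/3$. It therefore suffices to prove the bound $C\epsilon m$ when $u=H^{1/2}x$ and $v=H^{1/2}y$ are unit vectors. Let $\tau=\lceil R/\epsilon\rceil$ and $\nu=R/\tau$, so that $\nu\le\epsilon$ and $\tau s\le2\epsilon m$. Put

$$\bar x_k=\bar A^kx,\qquad\bar y_k=\bar A^{m-k}y,\qquad\omega_k=\Phi(m,k)'y-\bar y_k.$$

For an offset $o\in\{0,\dots,\tau-1\}$, let $0=k_0<\dots<k_n=m$ consist of the two endpoints and the intermediate times congruent to $o$ modulo $\tau$. Let $I_b=[k_b,k_{b+1})$ and $\Delta_b=\Phi(k_{b+1},k_b)-\bar A^{|I_b|}$. Telescoping gives

$$y'(\Phi(m,0)-\bar A^m)x=\underbrace{\sum_b\bar y_{k_{b+1}}'\Delta_b\bar x_{k_b}}_{S_1(o)}+\underbrace{\sum_b\omega_{k_{b+1}}'\Delta_b\bar x_{k_b}}_{S_2(o)}.$$

We bound the averages of $S_1$ and $S_2$ over $o$.

*Step 1: the first-order term.* Let

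$$\tilde L_k=H^{-1/2}L_kH^{-1/2},\qquad\tilde\Delta_b=H^{-1/2}\Delta_bH^{-1/2},\qquad\Lambda_b=\sum_{k\in I_b}\tilde L_k.$$

For an arbitrary vector $z$, put $z_k=\Phi(k,k_b)z$. Then $z-z_{k_{b+1}}=\sum_{I_b}L_kz_k$. Lemma 3.2-b) gives $\sum_{I_b}\|z_k\|_{L_k}^2\lesssim\sum_{I_b}\|z\|_{L_k}^2$. Also $\|H^{-1}(I-\bar A^{|I_b|})\|\le\tau$. By the Cauchy–Schwarz inequality,

$$Y_b:=\begin{pmatrix}0&\tilde\Delta_b\\\tilde\Delta_b'&0\end{pmatrix}\preceq C_2\,I_2\otimes\Lambda_b+\tau I.\tag{19}$$

Next, $\Delta_bz=\sum_{I_b}\bar A^{k_{b+1}-k-1}(H-L_k)z_k$ is a sum of martingale differences. By (1),

$$E\|H^{-1/2}\Delta_bz\|^2\le R\,E\sum_{I_b}\|z_k\|_{L_k}^2\lesssim R|I_b|\,\|z\|_H^2.$$

Time reversal gives the same bound for $\Delta_b'$. Thus $EY_b=0$ and $EY_b^2\preceq CR|I_b|I$. Also $E(\Lambda_b-E\Lambda_b)^2\preceq R|I_b|I$.

With the contractions $J_b=\operatorname{diag}(\bar A^{m-k_{b+1}},\bar A^{k_b})$, write

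$$\sum_bJ_bY_bJ_b=\sum_bJ_b\big[Y_b-C_2I_2\otimes(\Lambda_b-E\Lambda_b)\big]J_b+C_2\sum_b\sum_{k\in I_b}J_b\big[I_2\otimes(\tilde L_k-I)\big]J_b.$$

Each of the two sums on the right consists of independent centered terms. By (19) and (1), these terms are $\preceq C\tau I$, and their second moments add up to at most $CRmI$.

By (5) with $\theta=c/\tau$, each such sum $\Sigma$ satisfies $E\operatorname{tr}e^{\theta\Sigma}\le2Ne^{C\theta^2Rm}$. Since $\operatorname{tr}\exp$ is convex, the same inequality holds for the average of these $2\tau$ matrices, two for each offset. Hence w.h.p. the average over $o$ of $\sum_bJ_bY_bJ_b$ is at most

$$C(Rm/\tau+\tau s)I\preceq C\epsilon mI.$$

Evaluating at $(\pm v,u)$ shows that the average of $S_1(o)$ has absolute value $\lesssim\epsilon m$.

*Step 2: the second-order term.* Apply Lemma 3.3 with $Z_k=\bar A^kH^{-1/2}\Pi$, for which $\|HZ_k\|^2\le2/m$. Put $w_k=W_ku$, $e_k=U_ku$ and $g_k=-HZ_kD_ku$. Then

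$$(H-L_k)\bar x_k=w_{k+1}-A(k)w_k+L_ke_k+g_k,\qquad w_0=0,\tag{20}$$

and w.h.p., for all such $u$,

$$\max_k\|w_k\|^2+\frac1\tau\sum\|w_k\|^2+\sum\|e_k\|_{L_k}^2+\Big(\sum\|g_k\|\Big)^2\lesssim\epsilon m.\tag{21}$$

The same construction for the reversed sequence gives $\hat w_k,\hat e_k,\hat g_k$ that satisfy (21) and

$$(H-L_k)\bar y_{k+1}=\hat w_k-A(k)\hat w_{k+1}+L_k\hat e_k+\hat g_k,\qquad\hat w_m=0.$$

Define

$$V(o)=\epsilon m+\sum_{b=0}^n\big(\|w_{k_b}\|^2+\|\hat w_{k_b}\|^2\big).$$

Each intermediate time belongs to exactly one offset, so by (21) the average of $V(o)$ is $\lesssim\epsilon m$. It remains to prove that $|S_2(o)|\lesssim V(o)$.

We have $\omega_k=A(k)\omega_{k+1}+(H-L_k)\bar y_{k+1}$ and $\omega_m=0$. Hence $r_k=\omega_k-\hat w_k$ satisfies

$$r_k=A(k)r_{k+1}+L_k\hat e_k+\hat g_k,\qquad r_m=0.$$

Lemma 3.2-a) gives

$$\max_k\|r_k\|^2+\sum\|r_{k+1}\|_{L_k}^2\lesssim\epsilon m.\tag{22}$$

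For $k_b\le k\le k_{b+1}$, let $\omega^b_k=\Phi(k_{b+1},k)'\omega_{k_{b+1}}$. The difference $\omega^b_k-r_k$ solves the backward recursion with inputs $-\hat e_k,-\hat g_k$ and terminal value $\hat w_{k_{b+1}}$. Applying Lemma 3.2-a) in each block and summing, we obtain

$$\sum_b\Big[\max_k\|\omega^b_k-r_k\|^2+\sum_{k\in I_b}\|\omega^b_{k+1}-r_{k+1}\|_{L_k}^2\Big]\lesssim V(o).\tag{23}$$

By (18), applied within a block, and by (20),

$$\Delta_b\bar x_{k_b}=w_{k_{b+1}}-\Phi(k_{b+1},k_b)w_{k_b}+\sum_{k\in I_b}\Phi(k_{b+1},k+1)(L_ke_k+g_k).$$

Summation by parts, with $w_0=0$ and $\omega_m=0$, now yields

$$S_2(o)=\sum_b\big(\hat w_{k_b}+r_{k_b}-\omega^b_{k_b}\big)'w_{k_b}+\sum_b\sum_{k\in I_b}(\omega^b_{k+1})'(L_ke_k+g_k).$$

The first sum is $\lesssim V(o)$ in absolute value, by (23) and the definition of $V$. So is the second, by (21)–(23) and the Cauchy–Schwarz inequality. ■

## IV. MAIN RESULTS—CONCENTRATION OF THE TRANSITION MATRIX

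We now combine these estimates.

*Theorem 4.1:* Let Assumption 2.1 hold. There is a constant $C$, depending only on $\kappa$, such that the following holds for all $\epsilon,\delta\in(0,1)$.

- a) If $C\epsilon^{-2}R\log(N/\delta)\le m\le1/\lambda$, then with probability at least $1-\delta$,
$$(1-\epsilon)\gamma_m\le1-\|\Phi(m,0)\|\le(1+\epsilon)\gamma_m.\tag{24}$$
- b) If $m\ge C\epsilon^{-4}R\log(N/\delta)$, then with probability at least $1-\delta$, inequality (24) holds and, for all $x$ and $y$,
$$|y'(\Phi(m,0)-\bar A^m)x|\le\epsilon\,\|x\|_{I-\bar A^{2m}}\,\|y\|_{I-\bar A^{2m}}.\tag{25}$$

*Proof:* Take $s=\log(C'N/\delta)$ with $C'$ large, so that the finitely many w.h.p. events used below hold together with probability at least $1-\delta$. Put

$$\epsilon_0=(Rs/m)^{1/4},\qquad\Delta=\Phi(m,0)-\bar A^m,\qquad\Gamma=I-|\bar A|^m.$$

Under either hypothesis, $\epsilon_0$ is smaller than any prescribed constant once $C$ is large. We first show that

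$$|y'\Delta x|\lesssim\epsilon_0|x|_m|y|_m\quad\text{for all }x,y.\tag{26}$$

Averaging over an intermediate time $j$ gives

$$\Delta=\frac1m\sum_{j<m}\big(\Phi(m,j)-\bar A^{m-j}\big)\Phi(j,0)+\frac1m\sum_{j<m}\bar A^{m-j}\big(\Phi(j,0)-\bar A^j\big).\tag{27}$$

For the first sum, let $t=\epsilon_0^2m$. Split $\Phi(j,0)x=z_j+r_j$, where $z_j=(I+tH)^{-1}\Phi(j,0)x$. By (3) and Lemma 3.4,

$$\sum_j\|z_j\|_H^2\lesssim|x|_m^2,\qquad\frac1m\sum_j\|r_j\|\lesssim\epsilon_0|x|_m.$$

Lemma 3.2-c), applied to the reversed sequence and to the constant sequence, gives $\|(\Phi(m,j)-\bar A^{m-j})'y\|\lesssim|y|_m$. The contribution of the $r_j$ therefore satisfies (26).

For the $z_j$, apply Lemma 3.5 with $F_j=c(I+tH)^{-1}\Phi(j,0)P_m^{-1/2}$. We replace $F_j$ by zero from the first index at which $\sum_{i\le j}F_i'HF_i\preceq I$ would fail. This rule is predictable, and for small $c$ it changes nothing on the event of Lemma 3.4.

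The transpose of the second sum in (27) has the form treated in Lemma 3.5, for the reversed sequence, with $F_0=0$ and $F_i=c\bar A^iP_m^{-1/2}$. The hypothesis of that lemma holds because

$$\sum_{i<m}H\bar A^{2i}\preceq\kappa^{-1}(I-\bar A^{2m})\preceq5\kappa^{-1}P_m.$$

This proves (26), and (25) follows from (4).

For unit vectors $x$ and $y$ we have

$$y'\bar A^mx\le1-\tfrac12\big(\|x\|_\Gamma^2+\|y\|_\Gamma^2\big),\qquad\Gamma\succeq\gamma_mI.\tag{28}$$

Together with (26) and (4), this gives $\|\Phi(m,0)\|\le1-(1-C\epsilon_0)\gamma_m$. Taking $x=\pm y$ to be an eigenvector of $\bar A$ whose eigenvalue has modulus $1-\lambda$ gives $\|\Phi(m,0)\|\ge1-(1+C\epsilon_0)\gamma_m$. This proves b).

For a), note that $m\ge\epsilon_0^{-4}$ is large. We may thus assume that $m\ge2$, $(1-\kappa)^m\le e^{-2}$ and $\lambda\le1/m<\kappa$. Then $\lambda$ is the smallest eigenvalue of $H$, its eigenvector lies in the range of $\Pi$, and $\gamma_m\le3/4$. On the range of $I-\Pi$ we have $\Gamma\succeq0.86I$.

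Apply Lemma 3.6 to $(\Pi y)'\Delta\Pi x$, and (26) to the remaining terms. This gives

$$|y'\Delta x|\lesssim\epsilon_0^2|x|_m|y|_m+\epsilon_0\big(|y|_m\|(I-\Pi)x\|+|x|_m\|(I-\Pi)y\|\big).$$

By (4) and the inequality of arithmetic and geometric means,

$$|y'\Delta x|\le\tfrac12\big(x'Gx+y'Gy\big),\qquad G=C\epsilon_0^2\,\Gamma+\tfrac1{10}(I-\Pi).$$

The matrix $\Gamma-G$ is at least $(1-C\epsilon_0^2)\gamma_mI$ on the range of $\Pi$. On its complement it is at least $\frac34I$. Now (28) gives $\|\Phi(m,0)\|\le1-(1-C\epsilon_0^2)\gamma_m$. The bound $\|\Phi(m,0)\|\ge1-(1+C\epsilon_0^2)\gamma_m$ follows from Lemma 3.6 applied to the eigenvector for $\lambda$. ■

The next result expresses the constants of [13] through the mean matrix.

*Corollary 4.1:* Let Assumption 2.1 hold. Put $a=1/2$ if $m\le1/\lambda$, and $a=1/4$ otherwise. Then

$$\Big[1-C\Big(\frac{R\log N}m\Big)^a\Big]\gamma_m\le1-\eta_m\le\gamma_m.\tag{29}$$

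Moreover, with $\mu=\lambda R\log N$,

$$1\le\lambda\mathcal T\le1+C(\mu^{1/3}+\mu).\tag{30}$$

*Proof:* The upper bound in (29) is Jensen's inequality. The relative deficit $1-(1-\|\Phi(m,0)\|)/\gamma_m$ is at most one. By Theorem 4.1, it exceeds $\epsilon$ with probability at most $N\exp(-c\epsilon^{1/a}m/R)$. Integrating this tail gives the lower bound.

For (30), use $1/\lambda\le m/\gamma_m\le1/\lambda+m$. If $\mu$ is below a small constant, take $m=\lceil\mu^{1/3}/\lambda\rceil$ in (29). Otherwise take $m=\lceil C'R\log N\rceil$ with $C'$ large. ■

### A. Discussion of the Results

Replacing $L_k$ by $\beta L_k$ leaves $R$ unchanged. As $\beta\to0$, Theorem 4.1-a) becomes the matrix Chernoff bound for the smallest eigenvalue of $\sum L_k$, up to the constant. Multiplying the matrices therefore needs no more samples, in order of magnitude, than adding them.

The same limit shows that the order $\epsilon^{-2}R\log N$ is necessary. Take a star whose links are active independently with probability $1/R\le1/2$. By interlacing, the smallest eigenvalue of the summed Laplacians is at most the second smallest activation count. Let $\epsilon\le1/4$ and let $N$ be large. Unless $m\ge c\epsilon^{-2}R\log N$, two of these $N-1$ independent binomial counts fall below $(1-2\epsilon)m/R$ with probability close to one.

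We do not know whether the exponent $4$ in part b) can be lowered to $2$. The proof uses neither stochasticity nor sparsity. It applies equally to i.i.d. symmetric matrices with finitely many values, eigenvalues in $[\kappa-1,1]$ and $H\succ0$, such as block Kaczmarz projections.

## V. APPLICATION—DESIGN OF THE COMMUNICATION PROTOCOL

### A. Choice of the Probability Distribution

Fix $A_1,\dots,A_M$ satisfying Assumption 2.1-b), with connected union. Let $p^E$ maximize $\lambda(p)$, with optimal value $\lambda^*$, and let $p^D$ maximize $\log\det H(p)$. Both objectives are concave. Put

$$p^\vartheta=(1-\vartheta)p^E+\vartheta p^D,\qquad\mathcal T^*=\inf_p\mathcal T(p).$$

*Theorem 5.1:* In this setting the following hold.

- a) $1/\lambda^*\le\mathcal T^*\le\mathcal T(p^{1/2})\le C(1/\lambda^*+N\log N)$.
- b) If $\vartheta=(\lambda^*N\log N)^{1/4}\le1/2$, then $\mathcal T(p^\vartheta)\le(1+C\vartheta)/\lambda^*$.
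- c) For pairwise gossip on any connected graph with $N\ge4$ nodes, $\mathcal T^*\ge\frac1{16}N\log N$. Hence $\mathcal T^*$ and $\mathcal T(p^{1/2})$ both equal $1/\lambda^*+N\log N$ up to universal constant factors.

*Proof:* As in [11], differentiating $\log\det H$ at $p^D$ toward the $i$th vertex of the simplex gives

$$\operatorname{tr}\big[H(p^D)^{-1}(I-A_i)\big]\le N-1.$$

Thus $I-A_i\preceq NH(p^D)$, and $R(p^\vartheta)\le N/\vartheta$. Concavity gives $\lambda(p^\vartheta)\ge(1-\vartheta)\lambda^*$. Parts a) and b) now follow from (30). In b) we have $\mu\le\vartheta^3$.

For c), it suffices to consider $m\le\frac1{16}N\log N$. Let $Y$ be the number of agents that take part in no exchange during the window. If $Y\ge1$, then $\|\Phi(m,0)\|=1$, so $1-\eta_m\le\Pr(Y=0)$. This probability vanishes if $m<N/2$.

Let $p_{ij}$ be the probability of the link $\{i,j\}$, and let $q_i=\sum_jp_{ij}$. Since $\sum_iq_i=2$, convexity gives

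$$EY=\sum_i(1-q_i)^m\ge N(1-2/N)^m\ge N^{3/4}.$$

The covariance of the indicators of two distinct agents is

$$(1-q_i-q_j+p_{ij})^m-(1-q_i)^m(1-q_j)^m\le mp_{ij}.$$

Hence $\operatorname{Var}Y\le N+2m\le4m$ for $m\ge N/2$. Chebyshev's inequality yields $m/(1-\eta_m)\ge N^{3/2}/4\ge\frac1{16}N\log N$. ■

The other accuracy constant in [13] is $m/(1-\rho_m)$, where $\rho_m=E\|\Phi(m,0)\|^2$. Since $1-\eta_m\le1-\rho_m\le2(1-\eta_m)$, the distribution in c) is also optimal for it up to a constant.

### B. Replaying One Random Window

Theorem 4.1 holds for all initial conditions at once. A single sampled window can therefore be reused indefinitely, even for costs chosen after the window is known.

*Corollary 5.1:* Let the hypotheses of either part of Theorem 4.1 hold. Draw $A(0),\dots,A(m-1)$ once and repeat them periodically in (2). With probability at least $1-\delta$, the following holds simultaneously for all costs as in Section II-B, all $\alpha>0$, all common starting points $x(0)$, and all $i$ and $K\ge1$:

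$$f\Big(\frac1K\sum_{k<K}x_i(k)\Big)-f^*\le\frac{N\|x(0)-x^*\|^2}{2\alpha K}+\frac{N\alpha\varphi^2}2+3\alpha\varphi^2N^{3/2}\,\frac{1/\lambda+2m}{1-\epsilon}.$$

*Proof:* An interval of length $l$ contains at least $\lfloor l/m\rfloor-1$ full periods. On the event (24), therefore,

$$\sum_{j\le k}\|\Phi(k,j)\|\le m+\frac m{(1-\epsilon)\gamma_m}\le\frac{1/\lambda+2m}{1-\epsilon}.$$

Let $\zeta$ be $\alpha\varphi\sqrt N$ times the right side, and let $\bar x(k)$ be the average of the estimates. Unrolling (2) gives $\|x_i(k)-\bar x(k)\|\le\zeta$. As in [13], the subgradient inequality then gives

$$\|\bar x(k+1)-x^*\|^2\le\|\bar x(k)-x^*\|^2-\frac{2\alpha}N\big(f(\bar x(k))-f^*-2N\varphi\zeta\big)+\alpha^2\varphi^2.$$

Sum over $k$, and use $f(x_i(k))\le f(\bar x(k))+N\varphi\zeta$ and convexity. ■

For fixed costs and fresh randomness, a network term of order $1/\lambda$ already follows from second moments, as in [12]. What the corollary adds is uniformity over the costs, with a period of order $R\log N$.

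*Example 5.1:* Consider the two protocols on the circular graph that are simulated in [13]. Both have $R\le N$. Their gaps are

$$\lambda^r=\frac{1-\cos(2\pi/N)}N\quad\text{(randomized gossip)},\qquad\lambda^b=\tfrac43\lambda^r\quad\text{(broadcast gossip)}.$$

By (30), as $N\to\infty$,

$$\mathcal T^r\sim\frac{N^3}{2\pi^2},\qquad\mathcal T^b\sim\frac{3N^3}{8\pi^2}.$$

The advantage of broadcasting observed in [13] is thus asymptotically a factor of $4/3$ in $\mathcal T$. For $N=11$, the values of $1-\lambda$ are $0.9856$ and $0.9808$. These are close to the rates $0.985$ and $0.982$ estimated there by simulation.

## VI. CONCLUSION

For i.i.d. symmetric consensus matrices with eigenvalues bounded away from $-1$, a window of order $R\log N$ suffices for the ordered product to behave like its mean in all directions simultaneously. For windows no longer than $1/\lambda$, the norm of the product concentrates at the rate of the matrix Chernoff bound. This determines the network constant of [13] asymptotically whenever $\lambda R\log N\to0$. For pairwise gossip, it solves the associated design problem on every connected graph up to a universal factor.
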